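# A MIDPOINT PROOF OF SAFETY AND RECOVERY FOR SELECTIVE RANKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective ranking orders two items only when enough of a population agrees on their order. The method *SE-RO* estimates such a ranking by thresholding Beta posteriors. Its main theorem says that, given a margin and enough observations, the estimate is safe and exact with high probability. The existing proof converts posterior tails to binomial tails and applies Hoeffding's inequality to both the data and the posterior. We give a shorter proof that needs neither tool. The posterior mass on the wrong side of the threshold is at most a likelihood ratio between the threshold and a midpoint, and the binomial theorem gives the mean of that ratio exactly. Markov's inequality and a union bound then yield both guarantees together. The proof is self-contained and requires fewer observations than the original.

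## 1 INTRODUCTION

A ranking built from sampled preferences can fail in two ways. It can display a comparison that too few people support, or withhold one that belongs in the population ranking. Theorem 7 of [2], the main statistical result for *SE-RO*, controls both failures at an explicit sample size.

Its proof works in two layers. The first places each empirical frequency near its population value. The second shows, on that event, that the posterior favors the correct side of the support floor. We skip the empirical frequency and bound the expected posterior mass on the wrong side directly.

This paper contributes the following.

1. We show in three displayed lines that, after $r$ observations, this expected mass is at most $(1-(\sigma-\theta)^2)^r$. Here $\theta$ is the true support and $\sigma$ is the floor.
2. We deduce both parts of [2, Thm. 7] in one argument, without relying on any cited result.
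3. We obtain a smaller sufficient observation count at no extra cost.

**Related Work.** *Selective rankings.* The tier construction is due to Kadekodi, McTavish and Ustun [9]. The posterior admission rule and the theorem studied here are from [2], which contains the only earlier proof we know. Okahara, Nakagawa and Sugasawa [11] also build a finest blockwise ranking from a thresholded posterior relation. We reprove the required graph fact along the lines of [2, Thm. 2] and claim no novelty for it.

*Beta posterior tails.* The Beta–Binomial identity and two layers of Hoeffding bounds also appear in the analysis of Thompson sampling by Agrawal and Goyal [1]. Beta tail inequalities [8, 10] offer a substitute for the second layer, at the price of their own proofs. Our pointwise step is the classical argument that a log-concave density has an increasing failure rate [3]. Henzi and Dümbgen [8, Prop. 3.1] compare Beta tails at two points through a factor of the same form with different exponents.

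*Expected posteriors.* Bounding posterior mass in expectation is standard in Bayesian consistency [6], and applying Markov's inequality to a product of likelihood ratios is an instance of Chernoff's method [4]. Diaconis and Freedman [5] instead concentrate the posterior around the empirical frequency. Closest to our calculation, Hart and Rinott [7] study the expected posterior at one parameter value under another. The one-observation mean in our equation (3) appears in their Proposition 6, with the prior mean in place of our midpoint. What we add is the pairing of the failure-rate bound with this mean at the midpoint, which controls an entire posterior tail with no prefactor.

## 2 PROBLEM STATEMENT

There are $n\ge2$ items and $M=n(n-1)$ ordered pairs of distinct items, called *directions*. Let $\theta_{ij}$ be the fraction of the population that strictly prefers $i$ to $j$, so $\theta_{ij}+\theta_{ji}\le1$. For a support floor $\sigma\in(\frac12,1]$, the *supported* directions form the set

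$$\mathcal P_\sigma=\{(i,j):\theta_{ij}\ge\sigma\}.$$

A *tiering* $T$ is an ordered partition of the items. It *displays* $(i,j)$ if the tier of $i$ is above that of $j$, and it is determined by its set $\mathcal D(T)$ of displayed directions. It is *feasible* for a set $\mathcal P$ if $\mathcal D(T)\subseteq\mathcal P$. A feasible tiering is *finest* if its displays include those of all feasible tierings. The population ranking $S_\sigma$ is the finest feasible tiering for $\mathcal P_\sigma$.

**Assumption 1 (Sampling).** The assignment $R$ records which users judge which pairs. Of the $n_{ij}=n_{ji}$ users who judge $\{i,j\}$, let $s_{ij}$ strictly prefer $i$. Ties are allowed, so $s_{ij}+s_{ji}\le n_{ij}$. Given $R$, we assume $s_{ij}\sim\mathrm{Binomial}(n_{ij},\theta_{ij})$. Different counts may be arbitrarily dependent.

**Admission.** A uniform prior gives the posterior density $f_{ij}(t)\propto t^{s_{ij}}(1-t)^{n_{ij}-s_{ij}}$ on $[0,1]$. For an evidence threshold $\alpha\in(\frac12,1)$, the *admitted* directions are

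$$\widehat{\mathcal P}=\{(i,j):q_{ij}\ge\alpha\},\qquad q_{ij}=\int_\sigma^1f_{ij}(t)\,dt.$$

Appendix A collects the symbols.

## 3 ALGORITHM AND GUARANTEES

Call a set $\mathcal P$ *asymmetric* if it never contains both $(i,j)$ and $(j,i)$. Given such a set, draw an arc $j\to i$ for every direction $(i,j)\notin\mathcal P$. Let $T(\mathcal P)$ list the strongly connected components in topological order, so that arcs between tiers point downward. The output of *SE-RO* is $S_{\sigma,\alpha}=T(\widehat{\mathcal P})$. The following known facts make both rankings well defined.

**Proposition 2 (Tier construction).** *The sets $\mathcal P_\sigma$ and $\widehat{\mathcal P}$ are asymmetric. For every asymmetric $\mathcal P$, the tiering $T(\mathcal P)$ is the unique finest feasible one.*

**On Misplaced Posterior Mass.** One inequality about a single coin carries the statistical argument.

**Lemma 3 (Midpoint bound).** *Let $\theta,\sigma\in[0,1]$ be distinct, let $X\sim\mathrm{Binomial}(r,\theta)$, and let $f$ be the density on $[0,1]$ proportional to $t^X(1-t)^{r-X}$. Put $W=\int_\sigma^1f$ if $\theta<\sigma$, and $W=\int_0^\sigma f$ if $\theta>\sigma$. Then*

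$$\mathbb E\,W\le\bigl(1-(\sigma-\theta)^2\bigr)^r.$$

**On Safety and Recovery.** A wrong admission decision of either kind requires $W\ge1-\alpha$. This gives the main theorem.

**Theorem 4 (Safety and recovery).** *Let $\sigma\in(\frac12,1]$, $\alpha\in(\frac12,1)$, $\delta\in(0,1)$ and $\eta>0$. Suppose that Assumption 1 holds and that $R$ gives every pair*

$$n_{ij}\ge r_*:=\frac1{\eta^2}\log\frac{M}{\delta(1-\alpha)}.$$

*(a) If $\theta_{ij}\le\sigma-\eta$ for all $(i,j)\notin\mathcal P_\sigma$, then $\Pr\bigl(\mathcal D(S_{\sigma,\alpha})\subseteq\mathcal D(S_\sigma)\mid R\bigr)\ge1-\delta$.*

*(b) If also $\theta_{ij}\ge\sigma+\eta$ for all $(i,j)\in\mathcal P_\sigma$, then $\Pr(S_{\sigma,\alpha}=S_\sigma\mid R)\ge1-\delta$.*

Appendix B proves all three statements in full.

**On Strength.** Theorem 7 of [2] draws the same conclusions when every pair has at least

$$r_{\min}=\left\lceil\max\left\{\frac2{\eta^2}\log\frac{2M}\delta,\ 1+\frac2{\eta^2}\log\frac1{1-\alpha}\right\}\right\rceil$$

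observations. The maximum of two numbers is at least their average, so

$$r_{\min}\ge\frac1{\eta^2}\left(\log\frac{2M}\delta+\log\frac1{1-\alpha}\right)>r_*.$$

Theorem 4 therefore contains that theorem for every choice of parameters, including $\sigma=1$ in part (a). For $n=10$, $\alpha=0.90$, $\delta=0.05$ and $\eta=0.10$, the sufficient count falls from 1,638 to 980.

**On Simplicity.** Table 1 compares the two arguments. Merging the repeated cases in [2] would shorten that proof, but the identity and both layers of concentration would remain. Lemma 3 replaces all of them with a calculation from the formula for the density.

Table 1: Ingredients of the two proofs. Both also use the tier construction and a union bound.

| Step | Proof in [2] | This proof |
|---|---|---|
| Posterior tail | Beta–Binomial identity, then Hoeffding for each tail | A decreasing ratio |
| Sampling error | Hoeffding, once for each part | Binomial theorem and Markov, once |
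| Intermediate objects | An event for the empirical frequencies and an auxiliary $\mathrm{Binomial}(r+1,\sigma)$ variable | One likelihood ratio |
| Parts (a) and (b) | Two arguments, linked by a corollary | One argument |

## 4 CONCLUDING REMARKS

Safety and recovery for *SE-RO* both follow from one bound on misplaced posterior mass. The same bound gives the pairwise false-display guarantee of [2] and extends to $\mathrm{Beta}(c,c)$ priors with $c\ge1$ (Appendix B.3). As in the original theorem, we need representative sampling and a positive margin. The count $r_*$ is sufficient, and we do not claim that it is the smallest possible.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been checked in a proof assistant.

# Supplementary Materials

## A SYMBOLS

| Symbol | Meaning |
|---|---|
| $\theta_{ij}$, $q_{ij}$ | true support, and posterior probability that it meets the floor |
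| $n_{ij}$, $s_{ij}$ | numbers of judgments and of supporting judgments |
| $\sigma$, $\alpha$, $\eta$, $\delta$ | floor, evidence threshold, margin, failure probability |
| $\mathcal P_\sigma$, $\widehat{\mathcal P}$ | supported and admitted directions |
| $S_\sigma$, $S_{\sigma,\alpha}$ | population and estimated rankings |
| $W$ | posterior mass on the side of $\sigma$ opposite the true support |

## B PROOFS

Logarithms are natural, and $0^0=1$.

### B.1 ADMISSION AND TIERS

*Proof of Prop. 2.* The set $\mathcal P_\sigma$ is asymmetric because $\sigma>\frac12$. If $s_{ij}\le n_{ij}/2$, then $f_{ij}(t)\le f_{ij}(1-t)$ for $t\ge\frac12$, so $q_{ij}\le\frac12<\alpha$. Admission thus needs a strict majority, and $\widehat{\mathcal P}$ is asymmetric too.

For asymmetric $\mathcal P$, any two items are joined by an arc. Hence the topological order is unique, and $T(\mathcal P)$ displays $(i,j)$ exactly when no path leads from $j$ to $i$. In that case the arc $j\to i$ is absent, so $(i,j)\in\mathcal P$. Thus $T(\mathcal P)$ is feasible. In any feasible tiering no arc points upward, so no path leads upward, and each of its displays is a display of $T(\mathcal P)$. Two finest tierings have the same displays and therefore coincide. □

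### B.2 SAFETY AND RECOVERY

*Proof of Lem. 3.* Replacing $(\theta,\sigma,X)$ by $(1-\theta,1-\sigma,r-X)$ preserves $W$, so assume $\theta<\sigma$. Write $\theta=\mu-d$ and $\sigma=\mu+d$, where $d>0$ and $0<\mu<1$. For $0\le u\le1-\sigma$,

$$\frac{f(\sigma+u)}{f(\mu+u)}=\left(1+\frac d{\mu+u}\right)^{X}\left(1-\frac d{1-\mu-u}\right)^{r-X}.\tag{1}$$

Both bases are nonnegative and decrease with $u$. The ratio is therefore at most its value $\Lambda$ at $u=0$, and

$$W=\int_0^{1-\sigma}f(\sigma+u)\,du\le\Lambda\int_0^{1-\sigma}f(\mu+u)\,du\le\Lambda.\tag{2}$$

By the binomial theorem and $\mu(1-\mu)\le\frac14$,

$$\mathbb E\,\Lambda=\left[\theta\Bigl(1+\frac d\mu\Bigr)+(1-\theta)\Bigl(1-\frac d{1-\mu}\Bigr)\right]^r=\left[1-\frac{d^2}{\mu(1-\mu)}\right]^r\le(1-4d^2)^r.\tag{3}$$

Since $2d=\sigma-\theta$, this is the claim. □

*Proof of Thm. 4.* Condition on $R$ and take a direction with $|\theta_{ij}-\sigma|\ge\eta$. If it is unsupported but admitted, then $W=q_{ij}\ge\alpha>1-\alpha$. If it is supported but not admitted, then $W=1-q_{ij}>1-\alpha$. By Markov's inequality and Lem. 3, it is misclassified with probability at most

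$$\frac{\mathbb E\,W}{1-\alpha}\le\frac{e^{-n_{ij}\eta^2}}{1-\alpha}\le\frac\delta M.$$

There are at most $M$ such directions, so with probability at least $1-\delta$ none is misclassified.

In case (a), this event gives $\mathcal D(S_{\sigma,\alpha})\subseteq\widehat{\mathcal P}\subseteq\mathcal P_\sigma$. So $S_{\sigma,\alpha}$ is feasible for $\mathcal P_\sigma$, and its displays lie among those of the finest feasible tiering $S_\sigma$. In case (b), the event gives $\widehat{\mathcal P}=\mathcal P_\sigma$, so $S_{\sigma,\alpha}=S_\sigma$. □

### B.3 FALSE DISPLAYS AND OTHER PRIORS

The proof of Theorem 4 does not use the following two consequences.

**A single false display.** Suppose $\theta_{ij}\le\sigma-\eta$ and $n_{ij}=r$. Displaying $(i,j)$ requires $W\ge\alpha$, so for every $r\ge0$,

$$\Pr\bigl((i,j)\in\mathcal D(S_{\sigma,\alpha})\mid R\bigr)\le e^{-r\eta^2}/\alpha.$$

This is at most $e^{-r\eta^2/2}$ once $r\ge2\eta^{-2}\log(1/\alpha)$. Corollary 8 of [2] obtains that bound under the stronger condition $r\ge1+2\eta^{-2}\log(1/(1-\alpha))$.

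**Symmetric priors.** Replace the uniform prior by $\mathrm{Beta}(c,c)$ for a real $c\ge1$. By symmetry, the majority argument in Prop. 2 and the reflection in Lem. 3 still apply. Both exponents in (1) grow by $c-1$, so (2) still holds. At $u=0$ the two bases are at most $2$ and $1$, so $\Lambda$ grows by a factor of at most $2^{c-1}$. Theorem 4 therefore holds with $r_*+(c-1)\eta^{-2}\log2$ in place of $r_*$.
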